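# Estimation of the drift parameter for the fractional stochastic heat equation with a singular reaction term: sharp Berry–Esseen bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power variation estimators of the drift parameter of the fractional stochastic heat equation with an unknown reaction term. The noise is white in time and white or Riesz-correlated in space. For measurable reaction terms of polynomial growth, the temporal and spatial estimators approach their normal limit at the optimal Wasserstein rate $n^{-1/2}$. This holds for every real power $q\ge2$, on the whole space and on any bounded open set. For reaction terms of negative Besov regularity we find the exact worst-case rate on both sides of an explicit threshold.

## 1 Introduction

This paper deals with the estimation of the drift parameter $\theta>0$ in the equation
$$\frac{\partial u}{\partial t}(t,x)=-\theta(-\Delta)^{\alpha/2}u(t,x)+b(t,x,u(t,x))+\dot W(t,x),\qquad t\in[0,T],\ x\in D\subset\mathbb R^d.\tag{1}$$
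Here $\alpha\in(1,2]$, and the Gaussian noise $W$ is white in time with spatial spectral density $|\omega|^{-\gamma}$. The reaction term $b$ is unknown. It may be discontinuous, or even a distribution in its last variable. The data are $n+1$ equally spaced values of $u$, taken in time at one site or in space at one instant.

Power variation estimators for the heat equation go back to Pospíšil and Tribe [19], and central limit theorems for $\alpha=2$ appear in [2, 5, 7]. Mahdi Khalil and Tudor [14] treated (1) with $b=0$, $D=\mathbb R^d$ and zero initial data. They obtained the Wasserstein rate $n^{-1/2}$ when the order of the variation, which is dictated by $\alpha$ and the noise, is an even integer.

Less is known when $b\ne0$. Asymptotic normality without a rate is proved in [8, 12] under regularity assumptions on the nonlinearity. The closest quantitative result is due to Cîmpean, Nachit and Tudor [9, Proposition 3.4]. For $\alpha=2$, white noise and Lipschitz $b$, they obtain the rate $n^{-1/4+\delta}$, for every $\delta>0$, for the temporal quartic variation. For the Allen–Cahn equation on the circle, Chony Acosta, Olivera and Tudor prove consistency and leave asymptotic normality open [6, Remark 4.11]. Multiplicative noise, which we do not consider, is studied for instance in [18].

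We show that the rate $n^{-1/2}$ of [14] holds for every measurable $b$ of polynomial growth and every real power $q\ge 2$. It also holds on arbitrary bounded open sets, a case raised in the conclusion of [14]. We then determine how singular $b$ can be. Let $H=(\alpha+\gamma-d)/(2\alpha)$, let $b$ have Besov regularity $\beta\in(\frac12-\frac1{2H},0)$, and put $\kappa=1+(\beta-1)H$. Take $\lambda=1$ for temporal data and $\lambda=1/\alpha$ for spatial data. For $\kappa\neq\lambda/2$ we prove the Wasserstein bound
$$C\big(n^{-1/2}+n^{1/2-2\kappa/\lambda}\big),$$
together with a matching lower bound over a ball of reaction terms. These main results are Propositions 5 and 6.

The proofs in [6, 9] bound each mixed product of a Gaussian increment and a nonlinear increment in absolute value. We show instead that these products cancel in the sum. Our dyadic expansion is the one behind Lê's stochastic sewing lemma [13], and freezing the nonlinear part at an earlier time is an idea taken from [1, 3, 11]. Spatial data also require cancellation between sites. We obtain it by conditioning on the low spatial frequencies of the future noise as well as on the past.

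Section 2 treats the linear equation. Section 3 compares the variations of the solution of (1) with the Gaussian ones, and Section 4 applies this comparison to the estimators.

We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and $d_W(F,F')$ for the supremum of $|\mathbf E\varphi(F)-\mathbf E\varphi(F')|$ over $1$-Lipschitz $\varphi$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on $n$, which is taken large. Sums over $i$ run from $0$ to $n-1$ unless stated otherwise.

## 2 The linear fractional heat equation

### 2.1 General properties of the solution

Assume $0\le\gamma<d<\alpha+\gamma$, so that
$$H=\frac{\alpha+\gamma-d}{2\alpha}\in\Big(0,\frac12\Big).$$
Let $\mathcal U$ be the Hilbert space with norm $\|f\|_{\mathcal U}^2=(2\pi)^{-d}\int|\hat f(\omega)|^2|\omega|^{-\gamma}d\omega$, and let $W$ be an isonormal process over $\mathcal H=L^2([0,T];\mathcal U)$. The case $\gamma=0$, $d=1$ is space-time white noise, and $\gamma>0$ gives the Riesz kernel. We fix a filtration $(\mathcal F_s)$ to which $W$ is adapted, such that the noise after time $s$ is independent of $\mathcal F_s$. Write $\mathbf E_s=\mathbf E[\,\cdot\,|\mathcal F_s]$.

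Let $\hat G_t(\omega)=e^{-\theta t|\omega|^\alpha}$ for $t>0$, and $G_t=0$ for $t\le0$. The linear equation on $\mathbb R^d$ with zero initial data has the solution
$$X(t,x)=\int_0^t\!\!\int G_{t-s}(x-y)\,W(ds,dy).$$
We have $\langle G_t(x-\cdot),G_{t'}(x'-\cdot)\rangle_{\mathcal U}=R(t+t',x-x')$, where $R(t,\cdot)$ has Fourier transform $|\omega|^{-\gamma}\hat G_t$. Moreover,
$$R(t,0)=ct^{2H-1},\qquad|\partial_t^j\partial_x^\mu R(t,x)|\lesssim(t^{1/\alpha}+|x|)^{\gamma-d-\alpha j-|\mu|}.\tag{2}$$
To see the bound, use a smooth dyadic partition of unity. Integration by parts bounds the piece $|\omega|\asymp\varrho$ by $C_N\varrho^{d-\gamma+\alpha j+|\mu|}(1+\varrho t^{1/\alpha}+\varrho|x|)^{-N}$, and these bounds sum to (2).

The same argument with $\gamma=0$ applies to $G$ in every dimension. It gives
$$G_t(x)\lesssim t\,(t^{1/\alpha}+|x|)^{-d-\alpha},\qquad\|\partial_t^j\partial_x^\mu G_t\|_{L^1}\lesssim t^{-j-|\mu|/\alpha}.\tag{3}$$

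Fix $A_1<A_2$ and put $h=(A_2-A_1)/n$. The observation points $(t_i,x_i)$, $0\le i\le n$, follow one of two schemes.

* **(T)** $t_i=A_1+ih\in[0,T]$ and $x_i=x$. We set
$$\lambda=1,\qquad\nu=\tfrac12-H,\qquad c_*=(2\pi)^{-d}\int(1-e^{-|\omega|^\alpha})|\omega|^{-\alpha-\gamma}d\omega.$$
* **(S)** $t_i=t\in(0,T]$ and $x_i=x+(A_1+ih)\mathbf e$, with $|\mathbf e|=1$. As in [14], we assume $\alpha+\gamma-d\le1$. We set
$$\lambda=1/\alpha,\qquad\nu=\tfrac12,\qquad c_*=(2\pi)^{-d}\int(1-\cos\omega_1)|\omega|^{-\alpha-\gamma}d\omega.$$

In both schemes let
$$\tau=h^{1/\lambda},\qquad H_*=H/\lambda\le\tfrac12,\qquad\sigma=c_*^{1/2}\theta^{-\nu}.$$
Thus $\tau$ is the time scale of one increment, and $\tau^H=h^{H_*}$. Write $\Delta_iu=u(t_{i+1},x_{i+1})-u(t_i,x_i)$ and
$$\phi_i(r,y)=\frac{G_{t_{i+1}-r}(x_{i+1}-y)-G_{t_i-r}(x_i-y)}{\sigma\tau^H},\qquad\xi_i(s)=\int_0^s\!\!\int\phi_i\,dW.$$
Then $\xi_i:=\xi_i(T)=\Delta_iX/(\sigma\tau^H)$. For $r<t_{i+1}$ we use throughout the abbreviations
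$$a=t_{i+1}-r,\qquad\ell=a+\tau.$$

**Lemma 1.** *Let $H'=H$ in (T), and let $H'$ be any fixed number in $(0,H)$ in (S). Put $\chi(\ell,L)=(\tau/\ell)^{\lambda-H}(1+L/\ell)^{-H'}$. For $r<t_{i+1}$ and $L>0$ the following hold.*

1. $\|\phi_i(r)\|_{L^1}\lesssim\tau^{\lambda-H}\ell^{-\lambda}$.
2. $\int_{-\infty}^r\|\phi_i(s)\|_{\mathcal U}^2ds\lesssim(\tau/\ell)^{2\lambda-2H}$, *and* $v_i(r):=\int_r^\infty\|\phi_i(s)\|_{\mathcal U}^2ds\gtrsim(a/\ell)^{2H}$.
3. $\int_{r-2L}^r\int|\hat\phi_i(s,\omega)|\,\hat G_{r-s}(\omega)|\omega|^{-\gamma}d\omega\,ds\lesssim L^H\chi(\ell,L)$.
4. *The functions $c_{ij}(s)=\langle\phi_i(s),\phi_j(s)\rangle_{\mathcal U}$ satisfy*
$$\int_{\mathbb R}c_{ij}=\rho(i-j),\qquad\int_{\mathbb R}|c_{ij}|\lesssim(1+|i-j|)^{2H_*-2},$$
*where $\rho(j)=\frac12(|j+1|^{2H_*}+|j-1|^{2H_*}-2|j|^{2H_*})$.*

*Proof.* Point 1 follows from (3). For $\ell\ge3\tau$,
$$|\hat\phi_i(r,\omega)|\lesssim\tau^{\lambda-H}|\omega|^{\alpha\lambda}e^{-\theta\ell|\omega|^\alpha/3}.\tag{4}$$
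Plancherel's formula and the definition of $c_*$ give $\int_{\mathbb R}\|\phi_i+\dots+\phi_{i+j-1}\|^2_{\mathcal U}=j^{2H_*}$. The identity in point 4 follows by polarization. In particular $\int_{\mathbb R}\|\phi_i\|_{\mathcal U}^2=1$, which together with (4) gives the upper bound in point 2.

For $a\le\tau$ we have $\|\phi_i(r)\|_{\mathcal U}^2\gtrsim\tau^{-2H}a^{2H-1}$. In (T) this is (2). In (S) it follows by scaling from $\inf_{|x|\ge1}(R(2,0)-R(2,x))>0$. Integration gives the lower bound in point 2.

If $L\le\ell$, point 3 follows from point 2 and the Cauchy–Schwarz inequality. If $L>\ell$, use Cauchy–Schwarz for $s>t_{i+1}-2\tau$ and (4) for the other $s$. This gives the bound
$$C\tau^H1_{\{\ell\le3\tau\}}+C\tau^{\lambda-H}\int_\ell^{3L}s^{2H-1-\lambda}ds\lesssim\tau^{\lambda-H}\ell^{2H-\lambda}(L/\ell)^{H-H'}\asymp L^H\chi(\ell,L).$$

For the last bound in point 4 we may assume $j\ge i+3$, by symmetry and Cauchy–Schwarz. In (T), (2) gives $|c_{ij}(s)|\lesssim\tau^{2-2H}(t_i+t_j-2s)^{2H-3}$ for $s<t_i$, and $|c_{ij}(s)|\lesssim\tau^{-1}(j-i)^{2H-2}$ for $t_i\le s<t_{i+1}$. In (S), $c_{ij}(s)=:c_s(i-j)$ is a multiple of a second difference of $R(2(t-s),\cdot)$. Hence
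$$\sum_{j\in\mathbb Z}c_s(j)=0,\qquad|c_s(j)|\lesssim h^{2-2H_*}\big((t-s)^\lambda+|j|h\big)^{2H_*-2-\alpha},\tag{5}$$
where the inequality holds if $|j|\ge2$ or $t-s\ge\tau$. It remains to integrate in $s$. ∎

### 2.2 Variations of the solution

Fix a real $q\ge2$. Let $g(z)=|z|^q$, and let $\mu_q$ be the $q$-th absolute moment of $N(0,1)$. Let $(\bar\xi_j)_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariance $\rho$, and put
$$\Sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(g(\bar\xi_0),g(\bar\xi_j)\big).$$
Since $g$ is even, its Hermite expansion shows that the $j$-th term lies in $[0,C\rho(j)^2]$. Thus $0<\Sigma<\infty$.

The covariance of $(\xi_i)$ is $\rho(i-j)-e_{ij}$, where $e_{ij}=\int_{-\infty}^0c_{ij}$ is a nonnegative definite matrix. By Lemma 1, $\sum_ie_{ii}\lesssim1$. Since $\rho$ is summable, the covariance matrices of $(\xi_i)$ and $(\bar\xi_i)$ have bounded operator norm. The Gaussian Poincaré inequality $\|F-\mathbf EF\|_p\lesssim\||\nabla F|\|_p$ therefore holds for both vectors, uniformly in $n$.

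Using also $\mathbf Eg(\xi_i)=\mu_q(1-e_{ii})^{q/2}$, we get for deterministic $w_i$ and $U_n^X=(n\mu_q)^{-1}\sum_ig(\xi_i)$ that
$$\Big\|\sum_iw_ig'(\xi_i)\Big\|_2^2\lesssim\sum_iw_i^2,\qquad0\le1-\mathbf EU_n^X\lesssim\frac1n,\qquad\|U_n^X-1\|_p\lesssim\frac1{\sqrt n}.\tag{6}$$

The next statement is a standard consequence of Stein's method; compare [15, 16, 17].

**Proposition 1.** $d_W\big(\sqrt n\,\mu_q(U_n^X-1),N(0,\Sigma^2)\big)\lesssim n^{-1/2}$.

*Proof.* Realize $\bar\xi_i=\xi_i+\xi_i'$, with $\xi'$ independent of $\xi$ and of covariance $(e_{ij})$. Taylor's formula and (6), applied conditionally on $\xi'$, give $\mathbf E|\sum_i(g(\bar\xi_i)-g(\xi_i))|\lesssim1$. So it suffices to treat $F=n^{-1/2}\sum_i(g(\bar\xi_i)-\mu_q)$.

Let $\tilde g$ be the solution of $z\tilde g-\tilde g'=g-\mu_q$ with polynomial growth. Gaussian integration by parts gives $\mathbf E[F\varphi(F)]=\mathbf E[\varphi'(F)\Theta]$ for test functions $\varphi$, where
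$$\Theta=\frac1n\sum_{i,j}g'(\bar\xi_i)\tilde g(\bar\xi_j)\rho(i-j).$$
Stein's bound [16] yields $d_W(F,N(0,\Sigma^2))\lesssim\mathbf E|\Theta-\Sigma^2|$. We have $\mathbf E\Theta=\mathbf EF^2=\Sigma^2+O(1/n)$, because $\sum_j|j|\rho(j)^2<\infty$. Each partial derivative of $\Theta$ has $L^2$ norm $O(1/n)$, so the Poincaré inequality gives $\operatorname{Var}\Theta\lesssim1/n$. ∎

## 3 The fractional heat equation with a singular reaction term

### 3.1 General properties of the solution

Fix $\beta\in(\frac12-\frac1{2H},0)$ and put $\kappa=1+(\beta-1)H$. The restriction on $\beta$ is equivalent to
$$\kappa+H<1<2\kappa+H.\tag{7}$$
Let $Q_v$ denote convolution in the variable $z\in\mathbb R$ with the $N(0,v)$ density. For a fixed $m\ge0$ and $f=f(r,y,z)$, define
$$[f]=\sup_{0<v\le1}\ \sup_{r,y,z}\ v^{-\beta/2}(1+|z|)^{-m}|Q_vf(r,y,z)|.$$
For $m=0$ and $f=f(z)$, this is a norm on the Besov space $B^\beta_{\infty,\infty}(\mathbb R)$. By the semigroup property, for $v$ in a bounded interval,
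$$|\partial_z^jQ_vf|\lesssim[f]\,v^{(\beta-j)/2}(1+|z|)^m,\qquad j=0,1.\tag{8}$$

The initial condition $u_0$ is deterministic, bounded and Borel. In (T) we assume $A_1>0$ unless $u_0=0$. A *solution* is a measurable adapted field with $\sup_{t,x}\|u(t,x)\|_p<\infty$ for all $p$, in one of the following settings. Weak solutions are allowed, and uniqueness is not needed.

**(A)** $D=\mathbb R^d$, $b$ is Borel with $|b(t,x,z)|\le C(1+|z|)^m$, and
$$u(t,x)=\int_Dp_t(x,y)u_0(y)dy+\int_0^t\!\!\int_Dp_{t-r}(x,y)\big(b(r,y,u(r,y))\,dy\,dr+W(dr,dy)\big),\tag{9}$$
with $p_t(x,y)=G_t(x-y)$.

**(B)** The function $b$ is as in (A), $D$ is a bounded open set containing the observed site or segment, and (9) holds. Here $p_t$ is the transition density of the process generated by $-\theta(-\Delta)^{\alpha/2}$ and killed on leaving $D$, so $u=0$ outside $D$. We also allow the circle, where $\gamma=0$, $D=(0,1)$ and $p_t(x,y)=1_D(y)\sum_{j\in\mathbb Z}G_t(x-y+j)$.

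**(C)** $D=\mathbb R^d$, $b\in B^\beta_{\infty,\infty}(\mathbb R)$, and $u=G_t*u_0+X+K$. Here $K(t,x)$ is the limit in probability, as $N\to\infty$, of $\int_0^t\int G_{t-r}(x-y)Q_{1/N}b(u(r,y))\,dy\,dr$, and for all $p$,
$$\|K(r,y)-G_{r-s}*K(s,\cdot)(y)\|_p\le C_p(r-s)^{\kappa+H},\qquad s<r.\tag{10}$$

Setting (C) follows Athreya, Butkovsky, Lê and Mytnik. For $\alpha=2$ and $\gamma=0$, they construct such weak solutions for all $\beta\in(-3/2,0)$ [1, Theorem 2.6]. This is exactly the range (7).

We isolate the properties shared by the three settings.

**Definition 1.** A measurable adapted field $u=X+Y$ is a *$\beta$-perturbation* of $X$ if there is a Borel set $O\subset\mathbb R^d$, containing the observed sites, with the following properties.

* **(P1)** For all $p$, $y\in O$ and $s<r$, we have $\|Y(r,y)\|_p\le C_p$ and $\|Y(r,y)-\mathbf E_sY(r,y)\|_p\le B_p(r-s)^{\kappa+H}$.
* **(P2)** On the space-time segment of observation, $Y=K+Z$, where $K(t,x)$ is the limit in probability of $\int_0^t\int G_{t-r}(x-y)f_N(r,y,u(r,y))\,dy\,dr$ and $\sup_N[f_N]<\infty$. Each $f_N$ is *admissible*: Borel, bounded, continuous in $z$, and zero for $y\notin O$.
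* **(P3)** Along this segment, $Z$ is Lipschitz in every $L^p(\Omega)$ and differentiable in $L^2(\Omega)$. Its derivative is $H$-Hölder in $L^2(\Omega)$ in (T), and Lipschitz in $L^2(\Omega)$ in (S).

**Proposition 2.** *In setting (C), $u$ is a $\beta$-perturbation of $X$. In settings (A) and (B), this holds for every $\beta$ satisfying (7).*

*Proof.* In (A) and (C), take $O=\mathbb R^d$ and $Z=G_t*u_0$, which is smooth for $t>0$. Property (P1) follows from (10), which holds in (A) with exponent $1$. In (C), property (P2) holds by definition.

In (A), consider the image of $e^{-|y|}dr\,dy\,d\mathbf P$ under the map to $(r,y,u(r,y))$. Choose bounded continuous $f_N$ with $|f_N|\le C(1+|z|)^m$ that converge to $b$ almost everywhere for this finite measure. Then (P2) follows by dominated convergence.

Now consider (B). Let $\mathcal L=\theta(-\Delta)^{\alpha/2}$, let $\psi\in C_c^\infty(D)$, and let $x$ range over a compact subset of the interior of $\{\psi=1\}$. Put
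$$\Gamma_s(x,\cdot)=(\partial_s+\mathcal L)\big[(1-\psi)G_s(x-\cdot)\big]=-(\partial_s+\mathcal L)\big[\psi G_s(x-\cdot)\big].$$
The function $1-\psi$ vanishes near $x$, and $\|\mathcal LF\|_{L^1}\lesssim\|F\|_{W^{2,1}}$. So the pointwise bounds on the derivatives of $G$ show that all $(s,x)$-derivatives of $\Gamma_s(x,\cdot)$ are bounded in $L^1$, uniformly in $s\in(0,T]$.

Let $P_t$ be the killed semigroup. Dynkin's formula gives $\partial_sP_{t-s}[\psi G_s(x-\cdot)]=-P_{t-s}\Gamma_s(x,\cdot)$. Integrate over $(0,t)$, using the symmetry and interior continuity of $p_t$. We obtain
$$p_t(x,y)=\psi(y)G_t(x-y)+\int_0^t\!\!\int\Gamma_s(x,w)p_{t-s}(w,y)\,dw\,ds.$$
The same identity holds for the free kernel and, by summation, for the periodic kernel. Insert it in (9) and in the definition of $X$, use the stochastic Fubini theorem, and subtract. This gives $Y=K+Z$, where
$$K(t,x)=\int_0^t\!\!\int G_{t-r}(x-y)\psi(y)b(r,y,u(r,y))\,dy\,dr,$$
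$$Z(t,x)=G_t*(\psi u_0)(x)+\int_0^t\!\!\int\Gamma_{t-r}(x,w)Y(r,w)\,dw\,dr.$$
Both time integrals have adapted integrands that are bounded in $L^p$. Since $\psi$ is arbitrary, (P1) holds with exponent $1$ on every compact subset of $D$. Now fix $\psi$ equal to $1$ near the observed sites and let $O=\operatorname{supp}\psi$. Then (P2) follows as in (A), and (P3) in (S) follows by differentiating in $x$.

In (T), $\partial_tZ$ is the sum of $\int\Gamma_{0+}(x,w)Y(t,w)dw$ and of terms that are Lipschitz in $t$. Since $X$ is $H$-Hölder in time, it remains to prove
$$\sup_w\|u(t+\delta,w)-u(t,w)\|_2\lesssim\delta^H\quad\text{on }[A_1,A_2].$$
Define $p_0\in(1,2]$ by $1/p_0=1/2+\gamma/(2d)$. For $F$ supported in $D$, the Hardy–Littlewood–Sobolev and Hölder inequalities give $\|F\|_{\mathcal U}+\|F\|_{L^1}\lesssim\|F\|_{L^{p_0}}$. A symmetric sub-Markov semigroup is analytic on $L^{p_0}$ [20, Chapter III]. Also $\|p_s(w,\cdot)\|_{L^{p_0}}\lesssim s^{H-1/2}$, by (3) and, in the killed case, $p_s\le G_s$. Hence
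$$\|p_{s+\delta}(w,\cdot)-p_s(w,\cdot)\|_{L^{p_0}}\lesssim\min(1,\delta/s)\,s^{H-1/2}.$$
The initial, reaction and noise terms in (9) therefore have increments of order $\delta$, $\delta^{H+1/2}$ and $\delta^H$, respectively. ∎

### 3.2 Variations of the perturbed Gaussian solution

Throughout this subsection $u$ is a $\beta$-perturbation of $X$, and $f$ is admissible with $[f]\le1$. We abbreviate $f(r,y,u(r,y))$ to $f(u)$.

The first lemma is a regularization estimate of the kind proved in [1, 13]. We include the proof because its expansion is used again below.

**Lemma 2.** *Let $I\subset[0,T]$ be an interval of length $\delta$, let $\phi$ be deterministic, and let $p\ge2$. Then*
$$\Big\|\int_I\!\int\phi(r,y)f(u)\,dy\,dr\Big\|_p\le C\delta^{\kappa+H}(1+B\delta^\kappa)\sup_{r\in I}\|\phi(r)\|_{L^1},$$
*with $B=B_{2p}$. If $m=0$, then $C$ does not depend on $u$, and $B$ can be taken to be the best constant $B_p$ for $s,r\in\bar I$.*

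*Proof.* Shift time so that $I=[0,\delta)$, and normalize the supremum to $1$. Put
$$L_k=2^{-k}\delta,\qquad I_{k,j}=[jL_k,(j+1)L_k),\quad1\le j<2^k.$$
For $r\in I_{k,j}$ let $s_k=s_k(r)=(j-1)L_k$. This is defined for $k\ge k_0(r)=\min\{k:L_k\le r\}$. It increases with $k$, and $L_k\le r-s_k<2L_k$. Let
$$F_k=f\big(r,y,X(r,y)+\mathbf E_{s_k}Y(r,y)\big).$$
By (P1), $u(r,y)$ is measurable with respect to $\bigvee_k\mathcal F_{s_k}$, and $F_k\to f(u)$ boundedly in probability. Hence
$$f(u)=\mathbf E_{s_{k_0}}F_{k_0}+\sum_{k\ge k_0}(\mathbf E_{s_{k+1}}-\mathbf E_{s_k})F_k+\sum_{k\ge k_0}\mathbf E_{s_{k+1}}(F_{k+1}-F_k).\tag{11}$$

The variable $X(r,y)-\mathbf E_sX(r,y)$ is independent of $\mathcal F_s$ and has variance $c(r-s)^{2H}$. By (8) and (P1), the three types of terms in (11) have $L^p$ norms at most $Cr^{\kappa+H-1}$, $CL_k^{\kappa+H-1}$ and $CBL_k^{2\kappa+H-1}$.

For fixed $k$, the integrals of the middle term against $\phi$ over the intervals $I_{k,j}$ are martingale differences in $j$. Burkholder's inequality bounds their sum by $C(\delta/L_k)^{1/2}L_k^{\kappa+H}$. We integrate the other terms directly. Both series in $k$ converge by (7). ∎

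The second lemma uses the fact that $g'$ is odd.

**Lemma 3.** *Let $(V_1,V_2)$ be centered Gaussian, with $0<v=\operatorname{Var}V_2\le C$, and let $0<w\le1-\operatorname{Var}V_1$. For fixed $(r,y)$, put*
$$\Phi(z_1,z_2)=\mathbf E\big[Q_wg'(z_1+V_1)\,f(r,y,z_2+V_2)\big].$$
*With $P=(1+|z_1|+|z_2|)^{m+q}$ and $j=0,1$,*
$$|\partial_1\Phi|\lesssim P\,(vw)^{\beta/2},\qquad|\partial_2^j\Phi|\lesssim P\,\big(|z_1|+v^{-1/2}|\operatorname{Cov}(V_1,V_2)|\big)(vw)^{(\beta-j)/2}.$$

*Proof.* Let $\tilde V_1$ be the sum of $V_1$ and an independent $N(0,w)$ variable. Then $\operatorname{Var}(V_2|\tilde V_1)\ge vw$. We can therefore write $V_2=\tilde V_2+V_3$, where $V_3\sim N(0,vw/2)$ is independent of the Gaussian pair $(\tilde V_1,\tilde V_2)$. Thus
$$\Phi(z_1,z_2)=\mathbf E\big[g'(z_1+\tilde V_1)\,Q_{vw/2}f(r,y,z_2+\tilde V_2)\big],$$
and the first bound follows from (8).

Since $\operatorname{Var}\tilde V_2\ge v/2$, the Gaussian variable $V=\mathbf E[\tilde V_1|\tilde V_2]$ has standard deviation at most $\sqrt2\,v^{-1/2}|\operatorname{Cov}(V_1,V_2)|\le\sqrt2$. Moreover, $\mathbf E[g'(z_1+\tilde V_1)|\tilde V_2]=Q_{w'}g'(z_1+V)$ for some $w'\le1$. By oddness, $|Q_{w'}g'(z)|\lesssim|z|(1+|z|)^{q-2}$. Conditioning on $\tilde V_2$ and using (8) gives the second bound. ∎

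From now on assume $\kappa\ne\lambda/2$, and put
$$\Lambda_n=1+n^{1-2\kappa/\lambda},\qquad\varepsilon=\tau^\kappa+\tau^{\lambda-H}.$$
Since $H\le\lambda/2$, we have $1+\sqrt n\,\varepsilon+n\varepsilon^2\lesssim\Lambda_n$.

Definition 1 is preserved when $\beta$ decreases. In (S) we may therefore assume $\kappa<\frac12$ and $\kappa+H\ne\lambda$. Indeed, both hold automatically if $\kappa<\lambda/2$. Otherwise we decrease $\kappa$ while keeping $\kappa>\lambda/2$ and (7), which leaves $\Lambda_n\asymp1$. In (S) we then fix $H'$ with
$$0<H-H'<\tfrac12-\kappa.\tag{12}$$

We split time integrals into the *shells* $\{r:2^j\tau\le t_{i+1}-r+\tau<2^{j+1}\tau\}$, $j\ge0$. The symbol $\sum_\ell$ denotes the sum over shells, with $\ell$ replaced by $2^j\tau\lesssim1$. On each shell, $\int(a/\ell)^{\kappa-1}dr\lesssim\ell$. Since $\kappa+H\neq\lambda$,
$$\sum_\ell\tau^{\lambda-H}\ell^{\kappa+H-\lambda}\lesssim\varepsilon.\tag{13}$$
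Lemmas 1 and 2 now show that $\eta_i(s)=\int_0^s\int\phi_i(r,y)f(u)\,dy\,dr$ satisfies
$$\sup_{i,s}\|\eta_i(s)\|_p\lesssim\varepsilon.\tag{14}$$

A termwise estimate of the following sum would give only $n\varepsilon$.

**Proposition 3.** $\ \mathbf E\big|\sum_ig'(\xi_i)\eta_i(T)\big|\lesssim\Lambda_n$.

*Proof.* Let $M_i(s)=\mathbf E_sg'(\xi_i)=Q_{v_i(s)}g'(\xi_i(s))$. By Itô's formula, the sum equals $S_1+S_2$, where
$$S_1=\sum_i\int_0^Tw_i(s)\,d\xi_i(s),\qquad w_i(s)=\eta_i(s)\,Q_{v_i(s)}g''(\xi_i(s)),$$
$$S_2=\sum_i\int_0^T\!\!\int\phi_i(r,y)M_i(r)f(u)\,dy\,dr.$$

*Step 1. The term $S_1$.* We have $\mathbf ES_1^2=\int_0^T\sum_{i,j}\mathbf E[w_iw_j]c_{ij}\,ds$ and $\|w_i\|_2\lesssim\varepsilon$. By Lemma 1, this is $O(n\varepsilon^2)$ if $H_*<\frac12$, and $O(n\varepsilon^2\log n)$ if $H_*=\frac12$. The logarithm is harmless when $\kappa<\lambda/2$, because then $\log n\lesssim\Lambda_n$.

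There remains (S) with $H_*=\frac12$ and $\kappa>\lambda/2$. Here $\varepsilon\asymp h^{1/2}$, and we can choose $\delta\in(0,1)$ with $\lambda(1+\delta)<\kappa+H$. By (5) and Lemma 1, the times with $a=t-s\le\tau$ contribute $O(n\varepsilon^2)=O(1)$. By (3),
$$\|\phi_{i+j}(r)-\phi_i(r)\|_{L^1}\lesssim h^{1/2}(|j|h)^\delta(t-r)^{-\lambda(1+\delta)}.$$
Lemma 2, applied on dyadic intervals in $t-r$, gives $\|\eta_{i+j}(s)-\eta_i(s)\|_4\lesssim h^{1/2}(|j|h)^\delta$.

For $a\ge\tau$, the variance $v_i(s)$ is bounded below and does not depend on $i$, while $\|\xi_i(s)\|_p\lesssim(\tau/a)^{\lambda/2}$. Extend $w_i$ by zero to $i\in\mathbb Z$. At most $2\min(|j|,n)$ pairs $(i,i+j)$ have exactly one index in $\{0,\dots,n-1\}$. Therefore
$$\sum_{i\in\mathbb Z}\|w_{i+j}-w_i\|_2^2\lesssim(|j|h)^\delta+(\tau/a)^\lambda.$$
Using both parts of (5),
$$\sum_{i,j}\mathbf E[w_iw_j]c_{ij}(s)=-\frac12\sum_{j\in\mathbb Z}c_s(j)\sum_{i\in\mathbb Z}\|w_{i+j}-w_i\|_2^2\lesssim\frac{a^{\lambda\delta}+(\tau/a)^\lambda}{a}.$$
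Its integral over $a\in[\tau,t]$ is bounded. Thus $\|S_1\|_2\lesssim\Lambda_n$ in all cases.

*Step 2. Expansion of $S_2$.* Use the notation of Lemma 2 with $I=[0,T)$, and write $L=L_k$. In (T), let $\mathcal G_k(r)=\mathcal F_{s_k}$. In (S), let $\mathcal G_k(r)$ be generated by $\mathcal F_{s_k}$ and by the noise with spatial frequencies $|\omega|\le L^{-1/\alpha}$ at all times. These $\sigma$-fields increase with $k$. Write $\mathbf E^k$ for the corresponding conditional expectations. As in (11),
$$M_i(r)f(u)=\mathbf E^{k_0}[M_iF_{k_0}]+\sum_{k\ge k_0}(\mathbf E^{k+1}-\mathbf E^k)[M_iF_k]+\sum_{k\ge k_0}\mathbf E^{k+1}[M_i(F_{k+1}-F_k)].$$
Accordingly, $S_2=S_{\rm in}+S_{\rm mart}+S_{\rm rem}$.

Let $k'\in\{k,k+1\}$. The pair
$$V_1=\xi_i(r)-\mathbf E^{k'}\xi_i(r),\qquad V_2=X(r,y)-\mathbf E^{k'}X(r,y)$$
is Gaussian and independent of $\mathcal G_{k'}(r)$. By scaling, $\operatorname{Var}V_2\asymp L^{2H}$. By Lemma 1, $|\operatorname{Cov}(V_1,V_2)|\lesssim L^H\chi$, where $\chi=\chi(\ell,L)$. Furthermore,
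$$\|\mathbf E^{k'}\xi_i(r)\|_p\lesssim\big(\tau/(\ell+L)\big)^{\lambda-H}\le\chi.$$
For the noise before $s_{k'}$, this is point 2 of Lemma 1. In (S), the same point bounds the variance of the additional low-frequency part by $C(\tau/\ell)^{2\lambda-2H}$. This variance is also at most
$$CL\tau^{2\lambda-2H}\int_{|\omega|^\alpha\le2/L}|\omega|^{2-\gamma}d\omega\lesssim(\tau/L)^{2\lambda-2H}.$$

Apply Lemma 3 with $w=v_i(r)\gtrsim(a/\ell)^{2H}$. We have
$$\mathbf E^{k'}[M_iF_k]=\Phi\big(\mathbf E^{k'}\xi_i(r),\ \mathbf E^{k'}X(r,y)+\mathbf E_{s_k}Y(r,y)\big).$$
At this random point,
$$\|\Phi\|_2\lesssim\chi\Big(\frac{La}\ell\Big)^{\kappa+H-1},\quad\|\partial_1\Phi\|_2\lesssim\Big(\frac{La}\ell\Big)^{\kappa+H-1},\quad\|\partial_2\Phi\|_2\lesssim\chi\Big(\frac{La}\ell\Big)^{\kappa-1}.\tag{15}$$
The mean value theorem in $z_2$, Lemma 3 and (P1) also give
$$\big\|\mathbf E^{k+1}[M_i(F_{k+1}-F_k)]\big\|_1\lesssim\chi\,L^{2\kappa+H-1}(a/\ell)^{\kappa-1}.\tag{16}$$

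*Step 3. The term $S_{\rm rem}$.* By (16) and Lemma 1,
$$\mathbf E|S_{\rm rem}|\lesssim n\sum_\ell\tau^{\lambda-H}\ell^{1-\lambda}\sum_L\chi(\ell,L)L^{2\kappa+H-1}.$$
If $\kappa<\frac12$, then $0<2\kappa+H-1<H'$. The inner sum is therefore $O\big((\tau/\ell)^{\lambda-H}\ell^{2\kappa+H-1}\big)$, and by (13),
$$\mathbf E|S_{\rm rem}|\lesssim n\sum_\ell\big(\tau^{\lambda-H}\ell^{\kappa+H-\lambda}\big)^2\lesssim n\varepsilon^2.\tag{17}$$
If $\kappa>\frac12$, we are in (T). The inner sum is then $O(\tau^{1-H}\ell^{2H-1})$, so $\mathbf E|S_{\rm rem}|\lesssim n\tau\lesssim1$.

*Step 4. The remaining terms in (T).* Write $S_{\rm mart}=\sum_k\int D_k(r)\,dr$, where $D_k(r)=0$ for $r<L_k$ and otherwise
$$D_k(r)=\sum_i\int\phi_i(r,y)(\mathbf E^{k+1}-\mathbf E^k)[M_iF_k]\,dy.$$
In both schemes, $D_k(r)$ is $\mathcal F_r$-measurable and centered given $\mathcal G_k(r)$. Hence $D_k(r)$ and $D_k(r')$ are orthogonal when $r\in I_{k,j}$, $r'\in I_{k,j'}$ and $|j-j'|\ge2$. For any interval $J$, it follows that
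$$\Big\|\int_JD_k(r)\,dr\Big\|_2^2\le3\sum_j\Big(\int_{J\cap I_{k,j}}\|D_k(r)\|_2\,dr\Big)^2.\tag{18}$$

In (T), Lemma 1 and (15) give
$$\|D_k(r)\|_2\lesssim(\tau+L)^{-H}L^{\kappa+H-1}\varpi(r),\qquad\varpi(r)=\sum_{i:\,t_{i+1}>r}(\tau/\ell)^{2-2H}(a/\ell)^{\kappa+H-1}.$$
The indices with $a\ge\tau$ contribute $O(1)$ to $\varpi(r)$, and there is at most one other index. Since $2(\kappa+H-1)>-1$, we get $\int_0^T\varpi^2\lesssim1$. By (18) and Cauchy–Schwarz,
$$\|S_{\rm mart}\|_2\lesssim\sum_L(\tau+L)^{-H}L^{\kappa+H-1/2}\lesssim1+\tau^{\kappa-1/2}\lesssim\Lambda_n.$$
Since $L_{k_0(r)}\asymp r$, the same estimates give
$$\|S_{\rm in}\|_2\lesssim\int_0^T(\tau+r)^{-H}r^{\kappa+H-1}\varpi(r)\,dr\lesssim1+\tau^{\kappa-1/2}.$$

*Step 5. The remaining terms in (S).* Now $\ell+r=t+\tau$, so $\chi(\ell,L_{k_0})\lesssim(\tau/\ell)^{\lambda-H}\ell^{2\kappa+H-1}$. By (15), the times $r\le t/2$ contribute $O(n\tau^{2\lambda-2H})$ to $\mathbf E|S_{\rm in}|$. The times $r>t/2$ contribute at most a constant times the sum in (17). Thus $\mathbf E|S_{\rm in}|\lesssim n\varepsilon^2$.

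To estimate $D_k(r)$, let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the time-frequency region
$$\{s_k<s\le s_{k+1},\ |\omega|^\alpha>1/L\}\ \cup\ \{s_{k+1}<s\le r,\ 1/L<|\omega|^\alpha\le2/L\}.$$
Given $\mathcal G_k(r)$, the variable $D_k(r)$ is a centered functional of the independent Gaussian process $W\circ\Pi$. The conditional Poincaré inequality gives
$$\mathbf ED_k(r)^2\le2\,\mathbf E\Big\|\Pi\sum_i\pi_i\phi_i\Big\|_{\mathcal H}^2+2\,\mathbf E\big\|\Pi(G_{r-\cdot}*\Psi)\big\|_{\mathcal H}^2,\tag{19}$$
where, with $k'=k+1$,
$$\pi_i=\int\phi_i(r,y)\,\partial_1\Phi\,dy,\qquad\Psi(y)=\sum_i\phi_i(r,y)\,\partial_2\Phi.$$
The Gram matrix of the $\phi_i$ has bounded operator norm. So the first term in (19) is at most $Cn\|\phi_0(r)\|_{L^1}^2\sup_{i,y}\|\partial_1\Phi\|_2^2$.

On the region defining $\Pi$, we have $|\omega|^{-\gamma}\le L^{\gamma/\alpha}$ and $\hat G_{r-s}\lesssim\hat G_{L/2}$. So the second term is at most $CL^{1+\gamma/\alpha}\mathbf E\|G_{L/2}*\Psi\|_{L^2}^2$. By (3),
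$$\Big\|\sum_iG_{L/2}(\cdot-ih\mathbf e)\Big\|_{L^2}^2=\sum_{i,j}G_L((i-j)h\mathbf e)\lesssim nL^{-d/\alpha}(1+L/\tau)^\lambda.$$
Each $\phi_i(r)$ is a translate of $\phi_0(r)$. The Minkowski and Young inequalities therefore bound the second term by
$$CnL^{2H}(1+L/\tau)^\lambda\|\phi_0(r)\|_{L^1}^2\sup_{i,y}\|\partial_2\Phi\|_2^2.$$
Since $H\le\lambda/2$, we have $(1+L/\tau)^{\lambda/2}\chi\le(1+L/\ell)^{\lambda/2-H'}$. Together with (15), this yields
$$\|D_k(r)\|_2\lesssim\sqrt n\,\tau^{\lambda-H}\ell^{-\lambda}L^{\kappa+H-1}(1+L/\ell)^{\lambda/2-H'}(a/\ell)^{\kappa-1}.$$

Let $J$ be a shell. Because $\sum_jj^{2\kappa-2}<\infty$,
$$\sum_j\Big(\int_{J\cap I_{k,j}}(a/\ell)^{\kappa-1}dr\Big)^2\lesssim\ell^2\min(1,L/\ell)^{2\kappa}.$$
Hence (18) gives
$$\Big\|\int_JD_k(r)\,dr\Big\|_2\lesssim\sqrt n\,\tau^{\lambda-H}\ell^{\kappa+H-\lambda}\times\begin{cases}(L/\ell)^{2\kappa+H-1},&L\le\ell,\\(L/\ell)^{\kappa+\lambda/2-1+H-H'},&L>\ell.\end{cases}$$
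The first exponent is positive by (7), and the second is negative by (12). Summing over $L$, and then over shells by (13), gives $\|S_{\rm mart}\|_2\lesssim\sqrt n\,\varepsilon\lesssim\Lambda_n$. ∎

We can now compare the variations of $u$ and $X$. Put
$$U_n=\frac1{n\mu_q}\sum_i\Big|\frac{\Delta_iu}{\sigma\tau^H}\Big|^q.$$

**Proposition 4.** *We have $\mathbf E|U_n-U_n^X|\lesssim\Lambda_n/n$, and $\|U_n-U_n^X\|_p\lesssim\varepsilon$ for every $p$.*

*Proof.* Let $\eta_i=\Delta_iK/(\sigma\tau^H)$ and $\eta_i'=\Delta_iZ/(\sigma\tau^H)$. By (P2) and Fatou's lemma, (14) and Proposition 3 hold for $\eta_i$. By (P3), $\|\eta_i'\|_p\lesssim\tau^{\lambda-H}\le\varepsilon$. This gives the second assertion. Taylor's formula gives
$$\mathbf E\Big|n\mu_q(U_n-U_n^X)-\sum_ig'(\xi_i)(\eta_i+\eta_i')\Big|\lesssim n\varepsilon^2.$$

It remains to bound $\sum_ig'(\xi_i)\eta_i'$. Put $z_i=\Delta_iZ/h$ and $i(k)=2^k\lfloor2^{-k}i\rfloor$, so that
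$$z_i=z_0+\sum_{k:\,2^k<n}(z_{i(k)}-z_{i(k+1)}).$$
The $k$-th difference is constant on blocks of $2^k$ consecutive indices. By (P3), its $L^2$ norm is $O((2^k/n)^\delta)$, where $\delta=H$ in (T) and $\delta=1$ in (S). Cauchy–Schwarz and (6), applied on each block, give
$$\mathbf E\Big|\sum_ig'(\xi_i)z_i\Big|\lesssim\sqrt n+\sum_{k:\,2^k<n}n2^{-k/2}(2^k/n)^\delta\lesssim n^{1-H_*}.$$
Since $\eta_i'=\sigma^{-1}h^{1-H_*}z_i$, we get $\mathbf E|\sum_ig'(\xi_i)\eta_i'|\lesssim1$. ∎

## 4 Estimators for the drift parameter

### 4.1 Consistency and rate of convergence

Let $r_0=1/(q\nu)$ and define
$$\hat\theta_n=\Bigg(\frac1{n\mu_q\,c_*^{q/2}h^{qH_*}}\sum_{i=0}^{n-1}|\Delta_iu|^q\Bigg)^{-r_0}=\theta\,U_n^{-r_0},\qquad s^2=\frac{\theta^2r_0^2\Sigma^2}{\mu_q^2}.\tag{20}$$
The estimator requires no knowledge of $b$, $u_0$ or $D$. For $q=1/H_*$ we recover the four estimators of [14], with our normalization of the noise.

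Since $\hat\theta_n$ is a negative power of the variation, a Wasserstein bound requires negative moments. We obtain them by a one-step freezing argument in the spirit of [10].

**Lemma 4.** *If $u$ is a $\beta$-perturbation of $X$, then for large $n$,*
$$\mathbf E\big|U_n^{-r_0}-1+r_0(U_n-1)\big|\lesssim\mathbf E(U_n-1)^2+1/n.$$

*Proof.* On $\{U_n\ge\frac12\}$ we use Taylor's formula. On the complement, the integrand is at most $CU_n^{-r_0}$. By (6) and Proposition 4, $\mathbf P(U_n<\frac12)$ decays faster than any power of $n$. By Cauchy–Schwarz, it suffices to prove $\mathbf EU_n^{-2r_0}\le Cn^C$.

Fix an integer $N\ge2$. Let $0<L\le c_N\tau$, with $c_N$ small, and put $\delta=L^{H+\kappa/2}$. Write
$$u(t_i,x_i)=\mathbf E_{t_i-L}u(t_i,x_i)+X_i+Y_i,\qquad X_i=X(t_i,x_i)-\mathbf E_{t_i-L}X(t_i,x_i),$$
for $1\le i\le N$ in (T) and for $0\le i\le N$ in (S). By (P1), $\mathbf P(|Y_i|>\delta)\lesssim L^{N\kappa/2}$.

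In (T), the conditions $|\Delta_{i-1}u|\le\delta$ and $|Y_i|\le\delta$ force $X_i$ into an $\mathcal F_{t_i-L}$-measurable interval of length $4\delta$. The latter event belongs to $\mathcal F_{t_i}$, and its conditional probability is $O(\delta L^{-H})$. We apply this successively for $i=N,\dots,1$.

In (S), the vector $(X_0,\dots,X_N)$ is independent of $\mathcal F_{t-L}$. By (2), its correlations are $O((L/\tau)^{1-2H})$. For small $c_N$, its $N$ successive differences therefore have a joint density bounded by $CL^{-NH}$.

In both schemes we obtain
$$\mathbf P\Big(\max_{i<N}|\Delta_iu|\le\delta\Big)\lesssim L^{N\kappa/2}=\delta^{N\kappa/(2H+\kappa)},\qquad0<\delta\le(c_N\tau)^{H+\kappa/2}.$$
Choose $N$ so that the last exponent exceeds $2/\nu$. Then $\mathbf E(\max_{i<N}|\Delta_iu|)^{-2/\nu}\le Cn^C$, which proves the claim. ∎

**Proposition 5 (main result).** *Let $q\ge2$ be real, and let a solution $u$ of (1) be observed according to (T) or (S). In each of the settings (A), (B) and (C), $\hat\theta_n\to\theta$ almost surely and $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,s^2)$. For large $n$ the following bounds hold.*

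1. *In settings (A) and (B),*
$$d_W\big(\sqrt n(\hat\theta_n-\theta),N(0,s^2)\big)\le\frac C{\sqrt n}.$$
2. *In setting (C), with $\frac12-\frac1{2H}<\beta<0$ and $\kappa=1+(\beta-1)H$,*
$$d_W\big(\sqrt n(\hat\theta_n-\theta),N(0,s^2)\big)\le C\begin{cases}n^{-1/2},&\kappa>\lambda/2,\\ n^{1/2-2\kappa/\lambda},&\kappa<\lambda/2.\end{cases}$$
*If $\kappa=\lambda/2$, the bound $C_\delta n^{-1/2+\delta}$ holds for every $\delta>0$.*

*Proof.* Let $u$ be a $\beta$-perturbation with $\kappa\ne\lambda/2$. By (6) and Proposition 4, $\|U_n-1\|_p\lesssim n^{-1/2}+\varepsilon$ for all $p$. The Borel–Cantelli lemma gives consistency, and we also have $\mathbf E(U_n-1)^2\lesssim\Lambda_n/n$. Lemma 4 and Proposition 4 now give
$$\mathbf E\big|\sqrt n(\hat\theta_n-\theta)+\theta r_0\sqrt n(U_n^X-1)\big|\lesssim\Lambda_n/\sqrt n.$$
By Proposition 1, the Wasserstein distance is $O(\Lambda_n/\sqrt n)$. This tends to zero, since (7) implies $\kappa>1/4$. The constants depend on $u$ only through the bounds in Definition 1.

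It remains to apply Proposition 2. In (A) and (B), take $\beta$ so close to $0$ that $\kappa>\frac12$. In the critical case of (C), decrease $\beta$ slightly. ∎

**Remark 1.**

* For $\alpha=2$, $\gamma=0$ and $q=4$ in (T), Propositions 1 and 4 improve the rate $n^{-1/4+\delta}$ of [9] to $n^{-1/2}$, with no continuity assumption on $b$.
* The Allen–Cahn equation on the circle belongs to (B); the required moment bound is recalled in [6, (10)]. Both estimators of [6] are therefore asymptotically normal at rate $n^{-1/2}$, the spatial one on any proper arc.
* For white noise, (7) implies $\kappa>1/(2\alpha)$, so the spatial estimator always has rate $n^{-1/2}$. If also $\alpha=2$, the temporal rate is $n^{-1/2}$ for $\beta>-1$ and $n^{-1-\beta/2}$ for $-\frac32<\beta<-1$.
* The variance $\Sigma^2$ collects all even Wiener chaoses of $g$. The constant displayed in [14] retains only the chaos of order $q$, and agrees with $\Sigma^2$ when $q=2$.

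### 4.2 Optimality of the rate

Let $D=\mathbb R^d$, $u_0=0$ and $m=0$. Let $\mathcal B_\beta$ be the set of bounded Borel functions $b(t,x,z)$ that satisfy $[b]\le1$ and are Lipschitz in $z$ uniformly in $(t,x)$. No common bound is imposed on their suprema or Lipschitz constants. For each such $b$, Picard iteration gives a unique mild solution.

**Proposition 6.** *Assume (7) and $\kappa\ne\lambda/2$. In both schemes, and for every $q\ge2$,*
$$\sup_{b\in\mathcal B_\beta}d_W\big(\sqrt n(\hat\theta_n-\theta),N(0,s^2)\big)\asymp n^{-1/2}+n^{1/2-2\kappa/\lambda}.$$

*Proof. Upper bound.* Here $Y=K$ and $Z=0$. Let $B$ be the best constant in (10) for $r-s\le\delta$. It is finite because $b$ is bounded. For these times (P1) holds with constant $2B$, so Lemma 2 gives $B\le C(1+2B\delta^\kappa)$, with $C$ independent of $b$. A small fixed $\delta$ yields $B\le2C$. Splitting longer intervals, we obtain (10) uniformly over $\mathcal B_\beta$. All preceding estimates are therefore uniform over $\mathcal B_\beta$.

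*The lower bound $n^{-1/2}$.* The Wasserstein distance is at least $\sqrt n\,|\mathbf E\hat\theta_n-\theta|$. Take $b=0$. By convexity,
$$U_n^{-r_0}-1\ge-r_0(U_n-1)+c\min\big((U_n-1)^2,1\big).$$
By (6), $\mathbf EU_n\le1$. By Proposition 1, $\mathbf E\min((U_n-1)^2,1)\gtrsim1/n$. Hence $\mathbf E\hat\theta_n-\theta\gtrsim1/n$.

*The lower bound for $\kappa<\lambda/2$.* In (T), use the cells $I_j=[t_j,t_{j+1})$, $0\le j<n$, and put $\omega_0=0$. In (S), use the single cell $I_0=[t-\tau,t)$, and put $\omega_0=\pi\mathbf e/h$. Let $\vartheta_j$ be independent uniform phases in $[0,2\pi)$, independent of $W$. For $M\in(0,1]$ define
$$b(r,y,z)=b_0\sum_j1_{I_j}(r)\cos\big(M\tau^{-H}z+\omega_0\cdot y+\vartheta_j\big),\qquad b_0=c_\beta(M\tau^{-H})^{-\beta},$$
where $1/c_\beta=\sup_{x>0}x^{-\beta}e^{-x^2/2}$. Every realization of $b$ belongs to $\mathcal B_\beta$. Put $\varepsilon_0=b_0\tau^{1-H}=c_\beta M^{-\beta}\tau^\kappa$. Expectations now include the phases, and constants do not depend on $M$ until it is fixed.

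Let $\underline t_j$ be the left endpoint of $I_j$. For $r\in I_j$, set
$$u^j(r,y)=X(r,y)+G_{r-\underline t_j}*K(\underline t_j,\cdot)(y).$$
This field does not depend on $\vartheta_j$, and $|u-u^j|\le b_0\tau$. Write $\eta_i=\sum_j\eta_{ij}$, where $\eta_{ij}=\int_{I_j}\int\phi_i\,b(u)\,dy\,dr$. Replacing $u$ by $u^j$ gives
$$\tilde\eta_{ij}=b_0\operatorname{Re}(e^{\mathrm i\vartheta_j}V_{ij}),\qquad V_{ij}=\int_{I_j}\!\int\phi_i(r,y)\,e^{\mathrm i(M\tau^{-H}u^j(r,y)+\omega_0\cdot y)}\,dy\,dr.$$

Averaging over $\vartheta_j$ shows that $\mathbf E[g'(\xi_i)\tilde\eta_{ij}]=0$. In (T), Lemma 1 gives, for $j\le i$,
$$|\eta_{ij}-\tilde\eta_{ij}|\lesssim\frac{M\varepsilon_0^2}{1+i-j},\qquad\|\mathbf E_{t_{j+1}}g'(\xi_i)\|_1\lesssim(1+i-j)^{H-1}.$$
We condition on the phases and on $\mathcal F_{t_{j+1}}$, and then sum over $j$. In (S) there is one term, with $|\eta_{i0}-\tilde\eta_{i0}|\lesssim M\varepsilon_0^2$. In both schemes,
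$$|\mathbf E[g'(\xi_i)\eta_i]|\le CM\varepsilon_0^2.\tag{21}$$

Now let $j=i$ in (T) and $j=0$ in (S). Only the summand $\eta_{ij}$ of $\eta_i$ depends on $\vartheta_j$. Averaging over this phase gives
$$\mathbf E[|\xi_i|^{q-2}\eta_i^2]\ge\tfrac14b_0^2\,\mathbf E[|\xi_i|^{q-2}|V_{ij}|^2]-C\varepsilon_0^4.\tag{22}$$
Direct computation shows that $|\int_{I_j}\int\phi_ie^{\mathrm i\omega_0\cdot y}dy\,dr|=c_0\tau^{1-H}$, with $c_0>0$.

Lemma 2 and (3), applied on dyadic time intervals, give $\|K(s,y)-K(s,y')\|_2\lesssim|y-y'|^{\alpha H}$. By Plancherel's formula, $X$ is $H$-Hölder in time and $\alpha H$-Hölder in space in $L^2(\Omega)$. Also $\int G_a(y)|y|^{\alpha H}dy=Ca^H$. Consequently,
$$\|u^j(r,y)-u(\underline t_j,x_i)\|_2\lesssim\tau^H+|y-x_i|^{\alpha H},$$
and integration against $|\phi_i|$ yields
$$\mathbf E\big||V_{ij}|-c_0\tau^{1-H}\big|\le CM\tau^{1-H}.$$
For small $M$, we thus have $|V_{ij}|\ge c_0\tau^{1-H}/2$ with probability at least $3/4$. By Lemma 1, $\operatorname{Var}\xi_i\gtrsim1$, so $|\xi_i|\ge c$ with probability at least $3/4$. Hence the right side of (22) is at least $c\varepsilon_0^2-C\varepsilon_0^4$.

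For $q\ge2$ we have $g(\xi+\eta)\ge g(\xi)+g'(\xi)\eta+c_q|\xi|^{q-2}\eta^2$. Combine this with (21) and (22), and fix $M$ small. Since $1/n=o(\tau^{2\kappa})$, (6) gives
$$\mathbf EU_n-1\ge c\tau^{2\kappa}$$
for large $n$.

In the present case $\varepsilon\asymp\tau^\kappa$. Proposition 4 and Cauchy–Schwarz give
$$\mathbf E(U_n-U_n^X)^2\le\|U_n-U_n^X\|_1^{1/2}\|U_n-U_n^X\|_3^{3/2}\lesssim\tau^{5\kappa/2}.$$
Thus $\mathbf E(U_n-1)^2=o(\tau^{2\kappa})$, and Lemma 4 yields $\mathbf E\hat\theta_n-\theta\le-c\tau^{2\kappa}$. The same inequality must hold for some deterministic choice of the phases. Since $\sqrt n\,\tau^{2\kappa}\asymp n^{1/2-2\kappa/\lambda}$, the proof is complete. ∎

## 5 Conclusion

The power variation estimators designed for the linear equation keep their limit law and their optimal Berry–Esseen rate under any measurable reaction term of polynomial growth, and on any bounded open set. For distributional reaction terms, the worst-case rate changes at $\kappa=\lambda/2$. With temporal data this threshold is $\beta=1-\frac1{2H}$. It coincides with the exponent in the uniqueness theorem of Catellier and Gubinelli [4] for equations driven by a fractional Brownian motion of index $H$.

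Several questions remain. We have not determined the exact rate at the threshold. The lower bound below the threshold uses reaction terms that depend on $n$ and on time, so a fixed autonomous $b$ may allow a faster rate. Finally, the proof relies on additive noise, and multiplicative noise would require further arguments.
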